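# The Equivalence of In-Context Learnability and PAC Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model with frozen weights can solve a task from examples placed in its input. The PAC framework of Wies, Levine and Shashua explains this as the identification of a task seen during pretraining, assuming that the model is accurate on every context, however improbable. It leaves open which classes are in-context learnable, whether new tasks can be learned, and what model size buys. In this paper, we address these questions without the accuracy assumption. We prove that for every learning algorithm and every class of tasks, there is a uniform mixture of polynomially many tasks from the class with the following property. Regularized maximum likelihood on polynomially many documents yields a frozen model whose expected error exceeds the algorithm's by at most $\epsilon$, using the same number of examples, on *every* task in the class. This includes tasks whose prompts have probability zero in pretraining. Consequently, a class is efficiently in-context learnable by small models if and only if it is PAC learnable by small circuits. The proof rests on a fixed point principle: for any training procedure, a guarantee that holds in distribution for all mixtures holds task by task for some mixture.

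## 1 Introduction

Language models (LMs) are pretrained to predict the next token of a large corpus. Brown et al. (2020) observed that such a model can then be adapted to a task by concatenating labeled examples in its input, with no change to its weights. This ability is known as *in-context learning*.

Wies, Levine and Shashua (2023) gave it a PAC definition. They modeled the corpus as a finite mixture of well separated latent tasks, and proved that a short prompt identifies the right component. Their analysis has two limits. The downstream task must be one of the components. In addition, the pretrained model is assumed to approximate the true next-token distribution on *all* contexts, which a small pretraining loss does not ensure. They posed two open problems: to cover tasks that are absent from pretraining, and to relate model size to in-context efficiency.

In this paper, we show that a frozen model pretrained on a latent-task mixture can learn whatever an algorithm can learn. Fix any class of tasks and any learner $A$. We prove that there is a uniform mixture of polynomially many tasks from the class such that the model $f$ obtained by regularized maximum likelihood satisfies
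$$\mathbb E\,\mathrm{err}_P(f)\le \mathrm{err}_P(A)+\epsilon\qquad\text{for every task }P\text{ in the class.}$$
The model receives exactly as many examples as $A$. Its size and the size of its corpus are polynomial. The training procedure is told nothing about the class, and knows of $A$ only its size and number of examples. We assume no separation, margin, realizability or uniform accuracy. The class may consist of all distributions on examples of a given length.

This is learning that goes beyond identification. A class can contain exponentially many tasks that are far apart, so that almost none of them resembles a component of the mixture. The result agrees with experiments in which models learn unfamiliar input-label mappings (Wei et al., 2023), or solve new tasks once the pretraining tasks are diverse enough (Raventós et al., 2023).

General pretraining bounds usually control the error on average over the pretraining tasks, and reach other tasks through a density ratio. For a single task among exponentially many, that ratio is exponential or infinite. We use a fixed point instead. Under any mixture, the trained model does well on at least one task of that mixture, and its expected error depends continuously on the mixture. These two facts force the existence of a mixture under which it does well on all tasks.

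The price is that the mixture is chosen for the training procedure, and we show that this is necessary. We prove that the mixture exists, but give no efficient way to find it.

## 2 A PAC Framework for Learning New Tasks In Context

Let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. Let $\#$ be an additional delimiter token, and write $V=|\Sigma|+1$. An *example* is a string $z=x\oplus y\in\Sigma^T$, where $\oplus$ denotes concatenation and the label $y$ is the last token. A *task* $P$ is a distribution over examples, and $\mathrm{err}^\star_P$ is its Bayes error rate. A *class* $\mathcal P$ is a nonempty set of tasks, and $\overline{\mathcal P}$ is its closure in the probability simplex.

A *mixture* $\pi$ is a Borel probability measure on $\overline{\mathcal P}$. It defines a pretraining distribution $\mathcal D_\pi$ over documents. We draw a latent task $P\sim\pi$, and write
$$z_1\oplus\#\oplus z_2\oplus\#\oplus\cdots,$$
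with the $z_i$ drawn independently from $P$. Each block $z_i\oplus\#$ is a *line*. Training reads only a bounded number of lines from each document.

A $k$-shot prompt $p$ consists of $k\ge1$ lines. The *answer* of a model $f$ on an input $x$ is its most likely token after $p\oplus x$, with ties broken in a fixed order. We write $\mathrm{err}^k_P(f)$ for the probability of a wrong answer when the prompt and the test example are drawn from $P$. We omit $k$ when it is clear. The *excess error* is $\mathrm{err}^k_P(f)-\mathrm{err}^\star_P\ge0$.

**Definition 1** (Wies et al., 2023). A class $\mathcal P$ is *in-context learnable* after pretraining on $\mathcal D$ if there are a pretraining algorithm and functions $n(\epsilon,\delta)$, $k(\epsilon,\delta)$ as follows. For every $P\in\mathcal P$, given at least $n(\epsilon,\delta)$ documents and at least $k(\epsilon,\delta)$ shots, the test error of the frozen model is at most $\mathrm{err}^\star_P+\epsilon$, with probability at least $1-\delta$ over the corpus and the prompt.

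For a family $(\mathcal P_T)_{T\ge1}$ over a fixed alphabet, we say *efficiently* if both functions are polynomial in $T,1/\epsilon,1/\delta$. We say *by small models* if the answers are computed by circuits of size polynomial in $T$ and in the numbers of documents and shots.

We compare frozen models with ordinary learners. All circuits are Boolean with fan-in two, and size counts all nodes, including inputs.

**Definition 2.** A *learner* with $k$ shots and size $s$ is a probability distribution $A$ over circuits of size at most $s$ that map $(p,x)$ to a label. Its expected error is $\mathrm{err}_P(A)$. A family $(\mathcal P_T)$ is *PAC learnable by small circuits* if, for all $T$ and $\epsilon$, some learner with shots and size polynomial in $T,1/\epsilon$ has excess error at most $\epsilon$ on all of $\mathcal P_T$.

This covers every randomized polynomial-time learning algorithm with efficiently evaluable hypotheses. Note that Definition 1 could be met by a pretraining algorithm that ignores its corpus and outputs a learner. The real question is therefore the following: can *fitting the corpus*, with no knowledge of the class, produce a model that learns all of its tasks?

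## 3 Guarantees on In-Context Learning of New Tasks

Subsection 3.1 specifies the pretraining algorithm. Subsection 3.2 proves the fixed point principle, which holds for any algorithm. Subsection 3.3 applies it to maximum likelihood, and Subsection 3.4 derives the characterization.

### 3.1 The analyzed pretraining algorithm

The algorithm has three parameters: a number of shots $k$, a size $s$, and a tolerance $t\le 1/4$ that is a power of two. It reads the first $\ell=(k+1)(T+1)$ tokens of each document. Set
$$b=\lceil\log_2(V/t^2)\rceil,\qquad s'=s+CV(\ell+b),\qquad \lambda=t^2/s',$$
where $C$ is a sufficiently large absolute constant.

A *model* is a circuit $f$ that reads a context of fewer than $\ell$ tokens, padded on the left, and outputs $V$ positive integers summing to $2^b$. Dividing by $2^b$ gives the next-token probabilities. Let $|f|$ be the size of $f$, and let $\hat L(f)$ be its average negative log-likelihood per document, with all $\ell$ tokens counted.

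**Definition 3.** *Regularized maximum likelihood* is any procedure, possibly randomized, that returns a model $f$ with
$$\hat L(f)+\lambda|f|\le\min_g\big(\hat L(g)+\lambda|g|\big)+t^2 .$$

Our bounds on model size and corpus size are
$$B=\Big\lceil s'\Big(\frac{\ell b}{t^2}+3\Big)\Big\rceil,\qquad n_0=\Big\lceil\frac{(\ell b)^2}{2t^4}\Big(B\ln(32B^2)+\ln\frac2t\Big)\Big\rceil.\tag{1}$$
Up to logarithmic factors, these are $\ell(s+V\ell)/t^2$ and $\ell^3(s+V\ell)/t^6$.

### 3.2 Guarantees on Every Task via a Fixed Point

We give the set of mixtures the weak topology, in which it is compact. The probability that a document begins with the examples $z_1,\dots,z_{k+1}$ is $\int\prod_iP(z_i)\,d\pi(P)$, which is continuous in $\pi$. There are finitely many corpora of $n$ documents with $k+1$ lines. Hence, for *any* function $g$ of the corpus, its expectation $\mathbb E_\pi g$ is continuous in $\pi$. Sampling the corpus thus smooths out any discontinuity of the training procedure.

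Our first lemma turns averages into pointwise bounds. It is a form of the inequality of Fan (1972), and the same argument gives the neutral measure of Levin (1976).

**Lemma 1.** *For each $P\in\mathcal P$, let $\Phi(P,\pi)\in(-\infty,\infty]$ be lower semicontinuous in $\pi$. Suppose that $\mathbb E_{P\sim\pi}\Phi(P,\pi)\le c$ for every finitely supported $\pi$ on $\mathcal P$. Then some mixture $\pi$ satisfies $\Phi(P,\pi)\le c$ for all $P\in\mathcal P$.*

*Proof.* The sets $F_P=\{\pi:\Phi(P,\pi)\le c\}$ are closed. Fix distinct $P_1,\dots,P_r\in\mathcal P$ and consider the simplex of mixtures of these tasks. By hypothesis, each of its points lies in $F_{P_i}$ for some $P_i$ of positive weight. So every face is covered by the sets indexed by its vertices. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed sets with this property have a common point. Thus every finite subfamily of the $F_P$ intersects, and by compactness the whole family does. ∎

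The resulting mixture may have infinite support. However, a finite corpus cannot distinguish it from a large random sample of its tasks. Below, a *uniform mixture* may list a task more than once.

**Lemma 2.** *Let $g_1,\dots,g_N$, with $N\ge2$, map corpora of $n$ documents with $k+1$ lines to $[0,1]$. For every mixture $\pi$ and $\epsilon\in(0,1)$, there is a uniform mixture $\pi'$ of $\lceil5n^2\epsilon^{-2}\ln N\rceil$ tasks from $\mathcal P$ such that $\mathbb E_{\pi'}g_i\le\mathbb E_\pi g_i+\epsilon$ for all $i$.*

*Proof.* We sample the tasks independently and apply a concentration inequality. See Appendix A for the details. ∎

Now consider any randomized procedure that maps $n$ documents of $k+1$ lines to a model $f$, for instance gradient descent on a transformer. Define
$$e(P,\pi)=\mathbb E\,\mathrm{err}^k_P(f),$$
where $f$ is trained on $\mathcal D_\pi$, and the expectation is over the corpus and the procedure's randomness.

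**Theorem 1.** *Let $\beta:\mathcal P\to\mathbb R$ be a benchmark that the procedure meets in distribution:*
$$\mathbb E_{P\sim\pi}\,e(P,\pi)\le\mathbb E_{P\sim\pi}\,\beta(P)\quad\text{for every finitely supported }\pi\text{ on }\mathcal P.$$
*Then for every $\epsilon\in(0,1)$ there is a uniform mixture $\pi$ of $\lceil5n^2\epsilon^{-2}(k+1)T\ln|\Sigma|\rceil$ tasks from $\mathcal P$ such that*
$$e(P,\pi)\le\beta(P)+\epsilon\quad\text{for every }P\in\mathcal P.$$

*Proof.* Let $u$ be a sequence of $k+1$ examples, viewed as a prompt and a test example. For a given corpus, let $g_u$ be the probability that the trained model errs on $u$. Then
$$e(P,\pi)=\sum_uP^{\otimes(k+1)}(u)\,\mathbb E_\pi g_u.\tag{2}$$
This is continuous in $\pi$. Lemma 1, with $\Phi=e-\beta$ and $c=0$, gives a mixture with $e(P,\pi)\le\beta(P)$ for all $P$. Apply Lemma 2 to the $|\Sigma|^{(k+1)T}$ functions $g_u$. By (2), every $e(P,\pi)$ increases by at most $\epsilon$. ∎

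### 3.3 Guarantees for Maximum Likelihood Pretraining

To use Theorem 1, we need an in-distribution guarantee for *all* mixtures. We cannot ask the model to approximate $\mathcal D_\pi$, which may be far too complex. It suffices that no small circuit predicts labels better than the model does. If one did, shifting a little probability toward its predictions would improve the likelihood at a small cost in size. This type of argument is due to Błasiok et al. (2023, 2024).

Formally, let $\mathcal D$ be any distribution over strings of $\ell$ tokens. Let $G$ be the event that the string begins with a $k$-shot prompt $p$ followed by an input $x$. On this event, let $y$ be the next token and $\hat y$ the answer of $f$. The *advantage* of a circuit $c$ is
$$\Delta(f,c)=\Pr[G,\ c(p,x)=y]-\Pr[G,\ \hat y=y].$$

**Lemma 3.** *Run regularized maximum likelihood on $n\ge n_0$ independent documents from any $\mathcal D$. Then $|f|\le B$. With probability at least $1-t$, every circuit $c$ of size at most $s$ has $\Delta(f,c)\le6t$. In particular, $\mathbb E\,\Delta(f,c)\le7t$.*

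*Proof.* Moving a fraction $t$ of the probability of $\hat y$ to $c(p,x)$ lowers the population loss by at least $t\Delta-\frac32t^2$. Near-optimality and uniform convergence limit this gain to $4t^2$. See Appendix B for the details. ∎

We can now prove our main result.

**Theorem 2.** *Let $\mathcal P$ be any class, let $A$ be any learner with $k$ shots and size $s$, and let $\epsilon\in(0,1)$. Fix any regularized maximum likelihood procedure with parameters $k$, $s$ and $t\in(\epsilon/32,\epsilon/16]$, and any $n\ge n_0$. Then there is a uniform mixture $\pi$ of*
$$M=\lceil20n^2\epsilon^{-2}(k+1)T\ln|\Sigma|\rceil$$
*tasks from $\mathcal P$ such that the model $f$ pretrained on $n$ documents from $\mathcal D_\pi$ has size at most $B$ and satisfies*
$$\mathbb E\,\mathrm{err}^k_P(f)\le\mathrm{err}_P(A)+\epsilon\qquad\text{for every }P\in\mathcal P.$$

*Proof.* For every mixture $\pi$, the event $G$ always holds under $\mathcal D_\pi$. Hence $\Delta(f,c)=\mathbb E_{P\sim\pi}[\mathrm{err}_P(f)-\mathrm{err}_P(c)]$. Averaging Lemma 3 over $c\sim A$ gives
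$$\mathbb E_{P\sim\pi}\big[e(P,\pi)-\mathrm{err}_P(A)\big]\le7t\le\epsilon/2.$$
Apply Theorem 1 with $\beta(P)=\mathrm{err}_P(A)+\epsilon/2$ and accuracy $\epsilon/2$. ∎

We describe four consequences.

**New tasks.** Let $\Sigma=\{0,1\}$ and $d=T-1$. The parity task $P_v$ has uniform $x\in\{0,1\}^d$ and $y=\langle v,x\rangle\bmod2$. Gaussian elimination has error at most $\epsilon$ with $k=d+\lceil\log_2(1/\epsilon)\rceil$ shots. Taking $n=n_0$, Theorem 2 gives a mixture of polynomially many parities after which the model has expected error at most $2\epsilon$ on each of the $2^d$ parities. If $P_v$ is not in the mixture, its prompt agrees with some component with probability at most $M2^{-k}$. So almost all of its prompts have probability *zero* under the pretraining distribution, and there is no latent task to identify.

**Model size.** Let $\kappa(s,\epsilon)$ be the fewest shots with which a learner of size $s$ attains excess error $\epsilon$ on $\mathcal P$. A pretrained model is itself a learner. So any method whose answers are computed in size $s$ needs at least $\kappa(s,\epsilon)$ shots. Conversely, a learner's size counts its inputs, so $\ell\le4s$. Theorem 2 therefore attains excess error $2\epsilon$ with $\kappa(s,\epsilon)$ shots and models of size $\tilde O(Vs^2/\epsilon^2)$. Up to this polynomial, the best tradeoff between model size and shots is the classical tradeoff between computation and sample size (Decatur et al., 1999).

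**One mixture for many algorithms.** Given $R\ge2$ learners, select one on $k'=\lceil\epsilon^{-2}\ln R\rceil$ additional examples. On every task, this combined learner has error within $\sqrt{\ln R/(2k')}\le\epsilon$ of the best of the $R$. Apply Theorem 2 to it, with $\mathcal P$ the class of all tasks. Taking the learners to be all programs shorter than $\log_2R$ bits, under a common time bound, gives a single mixture that serves every such program on every task.

**An arbitrary background corpus.** Let $\mathcal N$ be any distribution of text, and let $\gamma$ be the probability of $G$ under $\mathcal N$. Pretrain on $(1-\alpha)\mathcal N+\alpha\mathcal D_\pi$ with $t\in(\alpha\epsilon/32,\alpha\epsilon/16]$. The background contributes at least $-\gamma$ to $\Delta$, so Lemma 3 gives
$$\alpha\,\mathbb E_{P\sim\pi}\big[\mathbb E\,\mathrm{err}_P(f)-\mathrm{err}_P(A)\big]\le7t+\gamma.$$
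Apply Theorem 1 to the procedure that first replaces each document by a draw from $\mathcal N$ with probability $1-\alpha$. Theorem 2 then holds with the extra error term $\gamma/\alpha$. Thus, when ordinary text rarely looks like a few-shot prompt, a small share of task documents suffices.

The mixture in Theorem 2 is chosen after the training procedure. The next result shows that this order cannot be reversed. In particular, a near-optimal pretraining loss does not by itself imply the conclusion, whatever the mixture of parities.

**Proposition 1.** *For every mixture $\pi$ of parities and all $k,s,t,n$, there are a regularized maximum likelihood procedure and a parity $P_v$ with $e(P_v,\pi)\ge1-n(2^{-d}+2^{-k})$.*

*Proof.* Choose $v$ with $\pi(P_v)\le2^{-d}$. The first $k$ examples of a document agree with $v$ with probability at most $2^{-d}+2^{-k}$. The procedure computes an exact minimizer. If no document agrees with $v$ in this sense, it modifies the minimizer to answer $1-\langle v,x\rangle\bmod 2$ after every $k$-shot prompt that does agree with $v$. This leaves $\hat L$ unchanged. It adds $O(\ell+b)\le s'$ gates, whose penalty is at most $t^2$, so Definition 3 holds. The modified model always errs on $P_v$. ∎

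### 3.4 A Characterization of In-Context Learnability

Theorem 2 concerns one prompt length. For learnable classes, one maximum likelihood model can follow the whole learning curve. The idea is to let the competing circuit consult the model's own answers on shorter prompts. To make this cheap, we penalize the *suffix size* of a model: the size of the smallest circuit that evaluates it on all suffixes of a context at once. This is polynomially equivalent to ordinary circuit size.

**Theorem 3.** *For $j=1,\dots,J$, let $A_j$ be a learner of size $s$ with $m_j\le K$ shots and excess error at most $\epsilon_j\in(0,1)$ on $\mathcal P$. Let $\epsilon=\min_j\epsilon_j$. Fix a regularized maximum likelihood procedure on documents of $K+1$ lines, with the suffix size penalty and the parameters in Appendix C. Then there is a uniform mixture of tasks from $\mathcal P$ for which*
$$\mathbb E\,\mathrm{err}^k_P(f)-\mathrm{err}^\star_P\le(V+2)J\epsilon_j$$
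*for all $P\in\mathcal P$, all $j$, and all $m_j\le k\le K$. The model size and the numbers of documents and tasks are polynomial in $K,T,V,s,1/\epsilon$.*

*Proof.* As the prompt grows, the model gives at most $V$ distinct answers to a fixed query. We compare it with $A_j$ only when a new answer first appears, which avoids paying the error of $A_j$ at every length. See Appendix C for the details. ∎

Finally, Definition 1 asks for one pretraining distribution that serves all accuracies and all corpus sizes. For this we use *staged maximum likelihood*. Given nondecreasing sequences $k_j$ and $s_j$, set $t_j=2^{-j-3}$, and let $n_j$ be the value of $n_0$ for $(k_j,s_j,t_j)$. Given $n$ documents, the algorithm applies Definition 3 to the first $n_j$ documents for each $j$ with $n_j\le n$, obtaining models $f_j$. On a $k$-shot prompt, the frozen model applies $f_j$ to the last $k_j$ examples, for the largest trained $j$ with $k_j\le k$. If there is no such $j$, it answers arbitrarily.

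**Theorem 4.** *For a family $(\mathcal P_T)$, the following are equivalent.*

1. *It is PAC learnable by small circuits.*
2. *It is efficiently in-context learnable by small models, using staged maximum likelihood on a mixture over $\overline{\mathcal P_T}$. The mixture does not depend on $\epsilon,\delta,n,k$, and the algorithm knows only $T$ and polynomial bounds on shots and size.*
3. *It is efficiently in-context learnable by small models, using some pretraining algorithm and some pretraining distribution.*

*Proof.* Clearly (2) implies (3). Given (3), train with accuracy and confidence parameters $\epsilon/2$. The distribution of the resulting circuit is a learner with excess error at most $\epsilon$, which gives (1).

Assume (1) and fix $T$. Let $k_j,s_j$ be nondecreasing polynomial bounds on the shots and size needed for excess error $2^{-j}$. Let $e_j(P,\pi)$ be the expected error of $f_j$ with $k_j$ shots. As in the proof of Theorem 2, every finitely supported $\pi$ on $\mathcal P_T$ satisfies
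$$\mathbb E_{P\sim\pi}\big[e_j(P,\pi)-\mathrm{err}^\star_P\big]\le2^{-j}+7t_j\le2\cdot2^{-j}.$$
Define
$$\Phi(P,\pi)=\sum_{j\ge1}\frac{2^j}{j(j+1)}\big(e_j(P,\pi)-\mathrm{err}^\star_P\big).$$
The terms are nonnegative and continuous, so $\Phi$ is lower semicontinuous. Its average under any such $\pi$ is at most $2$. By Lemma 1, one mixture satisfies
$$e_j(P,\pi)-\mathrm{err}^\star_P\le2j(j+1)2^{-j}\qquad\text{for all }P\in\mathcal P_T\text{ and all }j.$$

Let $j_0$ be the least index from which the right side stays at most $\epsilon\delta$. Then $2^{j_0}=\tilde O(1/(\epsilon\delta))$, so $n_{j_0}$ and $k_{j_0}$ are polynomial. For $n\ge n_{j_0}$ and $k\ge k_{j_0}$, the model uses a stage $j\ge j_0$ that is determined by $n$ and $k$. Given the corpus and the prompt, its excess test error is nonnegative. By Markov's inequality, it exceeds $\epsilon$ with probability at most $\delta$. Lastly, (1) in Subsection 3.1 gives $B\le n_0$, so $|f_j|\le n_j\le n$ and the models are small. ∎

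## 4 Related Work

One line of work bounds the error of pretrained models on average over the pretraining tasks (Li et al., 2023; Bai et al., 2023; Wakayama and Suzuki, 2025). Such guarantees extend to task distributions with bounded $\chi^2$ divergence or density ratio (Ma et al., 2025; Li and Teng, 2026). These conditions fail for a task outside a finite mixture. Robustness to new tasks is known for special families, such as linear regression with linear attention (Zhang et al., 2024). Theorem 2 covers every class and every learner, task by task.

Another line designs the training distribution. Thudi and Maddison (2025) show that the Bayes-optimal predictor for a suitable mixture of finitely many distributions is minimax. Cannella et al. (2026) construct universal pretraining priors for Poisson empirical Bayes, and note that their sufficient amount of training data is superpolynomial. These results go through the Bayes-optimal predictor, which our model need not approximate. Chen et al. (2017) obtain worst-case guarantees from a distributional optimization oracle by randomizing over solutions for many different mixtures. Theorem 1 uses one training run on independent samples from one mixture.

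Our tools have clear precedents. Lemma 1 is classical (Fan, 1972; Levin, 1976). Mansour et al. (2008) and Cortes et al. (2026) use fixed points to combine given predictors robustly, whereas we apply one to the training procedure itself. Lemma 2 follows the sparse strategies of Lipton and Young (1994). Lemma 3 adapts the links between loss minimization, calibration and omniprediction (Gopalan et al., 2022; Błasiok et al., 2023, 2024).

Finally, the closest work is that of Wies et al. (2023), who built on Xie et al. (2022). They analyze a given mixture and allow approximate independence between lines, unnatural delimiters and flipped labels. We choose the mixture, and its documents have the same format as the prompts. In exchange, we remove their uniform accuracy, token probability, separation and margin assumptions, as well as the requirement that the task occur in pretraining.

## 5 Conclusion

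Pretraining on latent tasks does not confine a frozen model to identifying them. For a suitable mixture of polynomially many tasks, regularized maximum likelihood matches any given learner on every task. Efficient in-context learnability by small models therefore coincides with PAC learnability by small circuits, and model size buys the same savings in examples that computation buys a learner.

Two questions remain. The first is when a good mixture can be found efficiently, or arises in natural text. The second concerns optimization: our bounds control data and model size, but not training time. By Theorem 1, extending Theorem 2 to gradient descent on transformers requires only an in-distribution guarantee that holds for all mixtures.

## A Proof of Lemma 2

Finitely supported mixtures on $\mathcal P$ are weakly dense among mixtures on $\overline{\mathcal P}$. By continuity, one of them, $\sigma$, satisfies $\mathbb E_\sigma g_i\le\mathbb E_\pi g_i+\epsilon/3$ for all $i$.

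Let $M=\lceil5n^2\epsilon^{-2}\ln N\rceil$. Draw $P_1,\dots,P_M$ independently from $\sigma$, let $\pi'$ be their uniform mixture, and set $X_i=\mathbb E_{\pi'}g_i$. A corpus from $\mathcal D_{\pi'}$ is generated by drawing $n$ uniform indices in $\{1,\dots,M\}$, and one document from each indexed task.

Conditioned on the indices being distinct, and averaged over $P_1,\dots,P_M$, this corpus has the law of a corpus from $\mathcal D_\sigma$. The indices collide with probability at most $n^2/(2M)\le\epsilon/3$. Hence
$$\mathbb EX_i\le\mathbb E_\pi g_i+2\epsilon/3.$$

A given index is drawn with probability at most $n/M$, so changing one task changes $X_i$ by at most $n/M$. McDiarmid's (1989) inequality states that a function of $M$ independent variables, with differences bounded by $c$, exceeds its mean by $a$ with probability at most $\exp(-2a^2/(Mc^2))$. Therefore
$$\Pr[X_i>\mathbb EX_i+\epsilon/3]\le\exp\Big(-\frac{2\epsilon^2M}{9n^2}\Big)\le N^{-10/9}.$$
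By a union bound, some choice of the tasks satisfies all $N$ inequalities. ∎

## B Proof of Lemma 3

**Size.** Every token has probability at least $2^{-b}$, so the loss of a document lies in $[0,H]$ with $H=\ell b$. There is a constant model of size at most $s'$. Comparing with it gives $\lambda|f|\le H+2t^2$, and so
$$|f|\le s'(H/t^2+2)\le B-s'.$$

**Uniform convergence.** We take the outputs of a circuit to be its last nodes. Each gate is specified by two predecessors and one of 16 functions. So there are at most $B(16B^2)^B\le(32B^2)^B$ models of size at most $B$. Let $L$ denote the population loss. By Hoeffding's inequality and (1), except with probability
$$2(32B^2)^B\exp(-2nt^4/H^2)\le t,$$
all of these models satisfy $|\hat L-L|\le t^2$. Assume this event.

**The modified model.** Fix a circuit $c$ of size at most $s$. Define $f'$ to agree with $f$ except on contexts $p\oplus x$ with $p$ a $k$-shot prompt. On such a context, let $(w_v)$ be the integer outputs of $f$, let $\hat y$ be its answer, and let $a=c(p,x)$. If $a\ne\hat y$, move $u=\lfloor tw_{\hat y}\rfloor$ from $w_{\hat y}$ to $w_a$. The outputs remain positive integers with sum $2^b$.

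Beyond $f$ and $c$, this requires a format check, a maximum of $V$ integers, a shift, a subtraction, an addition and a copy of the outputs. These take $O(V(\ell+b))$ gates. Hence $|f'|\le|f|+s'\le B$. By Definition 3 and uniform convergence,
$$L(f)\le\hat L(f)+t^2\le\hat L(f')+\lambda s'+2t^2\le L(f')+4t^2.\tag{3}$$

**The change in loss.** Put $\tau=u/w_{\hat y}$. Since $w_{\hat y}\ge2^b/V\ge t^{-2}$, we have $t-t^2\le\tau\le t$. The loss of a document changes only when $G$ holds, $a\ne\hat y$, and $y\in\{a,\hat y\}$.

If $y=a$, then since $w_a\le w_{\hat y}$, the change is
$$-\ln(1+u/w_a)\le-\ln(1+\tau)\le-\tau+\tau^2/2\le-t+\tfrac32t^2.$$
If $y=\hat y$, the change is $-\ln(1-\tau)\le t+t^2$. The probability of the first case minus that of the second is $\Delta(f,c)$. Therefore
$$L(f')-L(f)\le-t\,\Delta(f,c)+\tfrac32t^2.$$
Together with (3), this gives $\Delta(f,c)\le\frac{11}2t\le6t$. The bound in expectation follows because $\Delta\le1$ always. ∎

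## C Proof of Theorem 3

**Parameters.** Let $t$ be the largest power of two not exceeding $\epsilon/(7K)$. Set $\ell=(K+1)(T+1)$ and $s'=s+CV\ell b$. Define $b,\lambda,B,n_0$ by the formulas in Subsection 3.1, and take $n=n_0$. The size $|f|$ is now that of the smallest circuit which, for each suffix of its input, writes the output of $f$ on that suffix in a block indexed by the suffix's length.

**The competing predictors.** Fix $j$ and a circuit in the support of $A_j$. Draw $z_1,\dots,z_K$ and $(x,y)$ independently from $P$. Let $p_k$ list the examples in the order $z_k,\dots,z_1$, so that shorter prompts are suffixes of longer ones. Let $\hat y_k$ be the model's answer on $(p_k,x)$, and let $a$ be the circuit's label on $(p_{m_j},x)$.

For $m_j\le k\le K$, let $N_k$ be the event that
$$\hat y_k\notin\{\hat y_i:m_j\le i<k\}.$$
At most $V$ of these events occur. Let $c_k$ be the $k$-shot predictor that outputs $a$ on $N_k$, and $\hat y_k$ otherwise.

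We claim that the proof of Lemma 3 applies to every $c_k$. Form $f'$ from $f$ and $c_k$ as in Appendix B. It differs from $f$ at only one context length, so only one output block must be changed. All answers needed to compute $c_k$ can be read from the other blocks, which are already available. Hence $|f'|\le|f|+s+O(V\ell b)\le|f|+s'$. A constant model again has size at most $s'$, and the counting and loss estimates are unchanged. The uniform convergence event covers all models of size at most $B$, so the dependence of $c_k$ on $f$ is harmless. Thus
$$\mathbb E\,\Delta(f,c_k)\le7t.$$

**The in-distribution bound.** For a token $v$, let $r_P(x,v)=\max_{y'}P(y'\mid x)-P(v\mid x)\ge0$. The excess error of a predictor is the expectation of $r_P$ at its answer. Every answer appears for a first time, so
$$\begin{aligned}\max_{m_j\le k\le K}r_P(x,\hat y_k)&\le\sum_k\mathbf 1_{N_k}\,r_P(x,\hat y_k)\\&\le V\,r_P(x,a)+\sum_k\mathbf 1_{N_k}\big(P(a\mid x)-P(\hat y_k\mid x)\big).\end{aligned}$$

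Let $W_j(P,\pi)$ be the expectation of the left side when $f$ is trained on $\mathcal D_\pi$. It is continuous in $\pi$. Let $\pi$ be finitely supported on $\mathcal P$. When $P\sim\pi$, the triple $(p_k,x,y)$ has the law of the first $k+1$ lines of a fresh document. So, given $f$, the $k$-th term of the last sum has mean $\Delta(f,c_k)$. Averaging over the corpus and over the circuit drawn from $A_j$ gives
$$\mathbb E_{P\sim\pi}W_j(P,\pi)\le V\epsilon_j+7Kt\le(V+1)\epsilon_j.$$

**The mixture.** Apply Lemma 1 to $\Phi=\sum_jW_j/\epsilon_j$ with $c=(V+1)J$. All terms are nonnegative, so one mixture satisfies $W_j(P,\pi)\le(V+1)J\epsilon_j$ for all $P$ and $j$. This bounds the expected excess error at every $k\in[m_j,K]$.

Finally, apply Lemma 2 with accuracy $\epsilon$ to the functions $g_u$ from the proof of Theorem 1, for all prompt lengths $1\le k\le K$. There are at most $K|\Sigma|^{(K+1)T}$ of them, so the uniform mixture has polynomially many tasks. By (2), each expected error increases by at most $\epsilon\le J\epsilon_j$. ∎
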